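# Unsupervised multiclass Fukunaga-Koontz transform: the minimax rate for zero-mean Gaussian mixtures in spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fukunaga-Koontz transform (FKT) separates equal-mean classes through their covariance matrices, which it needs only in spectral norm. We determine how accurately these matrices can be learned from $n$ unlabeled observations in dimension $p\le n$. Consider a fixed number $K\ge2$ of zero-mean Gaussian classes, with arbitrary priors and overlap, and with covariance eigenvalues in a fixed interval $[\kappa,1]$, $0<\kappa<1$. The minimax error, in Wasserstein distance with spectral-norm cost, has exact order

$$(p/n)^{K/(8K-8)}+n^{-1/(4K-2)}.$$

The exponent of the dimension thus depends on $K$ but never falls below $1/8$. We also find the exact order under partial separation of the covariances and under Huber contamination. All rates hold for compound-Gaussian classes with a common known texture law, however heavy-tailed. One estimator, built on a clipped L1-norm criterion, attains all of them. It uses an exhaustive search and does not run in polynomial time.

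**Keywords:** Fukunaga-Koontz; common spatial patterns; L1-norm; Gaussian mixtures; minimax rate

## 1. Introduction

The Fukunaga-Koontz transform (FKT) looks for projections on which the variances of two classes differ as much as possible [1]. It is a standard tool for classes with a common mean, notably in EEG analysis, where it is called the method of common spatial patterns [2], and in target recognition [3]. Ordinarily, the class covariances are estimated from labeled data.

Camargo, Martín-Clemente, Hornillo-Mellado and Zarzoso [4] showed that labels can be dispensed with. For a whitened mixture of two zero-mean Gaussians, the FKT directions can be found by minimizing the L1-norm criterion $\mathrm E|w^\top X|$. Their theorem concerns two classes and the exact distribution. It leaves open how much data the missing labels cost, and what happens with more classes or with non-Gaussian ones.

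Our contribution is to find this cost, up to constants, for any fixed number $K$ of Gaussian or compound-Gaussian classes with well-conditioned covariances and a known texture law. To reach a small accuracy $\beta$ in spectral norm, on average over the classes, the number of unlabeled observations that is necessary and sufficient is

$$n\asymp p\,\beta^{-(8-8/K)}+\beta^{-(4K-2)}. \tag{1}$$

With labels, order $p\beta^{-2}$ Gaussian observations suffice. Formula (1) is linear in $p$, although the model has order $p^2$ parameters and the classes may overlap too much to be clustered. Each additional class makes the first term larger, but that term never exceeds $p\beta^{-8}$. When the priors and the distances between the covariances are bounded below, labels do not improve the rate at all.

The one-dimensional rate $n^{-1/(4K-2)}$ is due to Heinrich and Kahn [5]; see also Wu and Yang [6]. The closest high-dimensional result is that of Doss, Wu, Yang and Zhou [7]. For Gaussians that differ in their *means*, they obtain $(p/n)^{1/4}+n^{-1/(4K-2)}$. We follow their plan of reducing the dimension with half of the sample and estimating with the other half. Their reduction uses the fact that $K$ means span at most $K$ dimensions. Covariances can differ in all $p$ directions, so we need a different reduction, and the exponent $1/4$ turns out to be false as soon as $K\ge3$.

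Wasserstein rates for location-scale mixtures are studied in [8–10]. Dimension-dependent rates for distinct means with one shared unknown covariance are given in [11]. Efficient algorithms for unequal covariances use polynomially many samples [12–15], and learning the density in total variation requires order $p^2$ samples [16]. To our knowledge, none of these works determines the dependence on $p$ in the problem considered here.

Section 2 sets out the model, and Section 3 relates the FKT to our loss. The main results are stated in Section 4 and the estimator is described in Section 5. Section 6 works through a three-class example, and Section 7 concludes. The proofs are collected in the Appendices.

## 2. Preliminaries: Notation and basic hypotheses

Fix $K\ge2$ and $0<\kappa<1$. Let $\mathcal S_p$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[\kappa,1]$. With probability $\pi_k$, an observation belongs to class $k$ and equals

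$$X=R\,\Sigma_k^{1/2}Z,\qquad \Sigma_k\in\mathcal S_p,\quad Z\sim N(0,I). \tag{2}$$

The *texture* $R>0$ is independent of $Z$ and of the class. Its law is known and otherwise arbitrary. The choice $R=1$ gives Gaussian classes. Other choices give the compound-Gaussian families, such as the Student, Cauchy and Laplace laws [17]. We call $\Sigma_k$ a covariance even when it is only a scatter matrix. No whitening is assumed.

The unknown is the mixing measure $G=\sum_{k=1}^K\pi_k\delta_{\Sigma_k}$. Priors may vanish and matrices may coincide. Let $\mathcal G$ be the set of these measures, and $P_G$ the law of $X$. We observe $n$ independent draws from $(1-\varepsilon)P_G+\varepsilon Q$, where the outlier distribution $Q$ is arbitrary. Estimators take values in $\mathcal G$. The loss is

$$W(G,G')=\min_{\gamma}\sum_{k,l}\gamma_{kl}\,\|\Sigma_k-\Sigma_l'\|, \tag{3}$$

where $\gamma$ ranges over the couplings of the two prior vectors.

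For $1\le m\le K$ and $0<\omega\le1/K$, let $\mathcal G_m(\omega)$ consist of the mixtures that contain $K-m+1$ *reference classes*, whose priors are at least $\omega$ and whose covariances are at mutual distance at least $\omega$. Thus at most $m$ classes can be nearly identical. Note that $\mathcal G_K(\omega)=\mathcal G$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
| $q_k(w)$, $q'_l(w)$ | $w^\top\Sigma_kw$ and $w^\top\Sigma'_lw$, without conjugation if $w$ is complex |
| $M_j^G(w)$ | $\sum_k\pi_kq_k(w)^j$ |
| $\mu(G,G')$ | $\max_{1\le j\le2K}\sup\lvert M_j^G(w)-M_j^{G'}(w)\rvert$, over real unit vectors $w$ |
| $P_H$, $P_H^\perp$ | orthogonal projectors onto a subspace $H$ and onto its complement |
| $\Sigma^H$, $G^H$ | $P_H\Sigma P_H$ as a matrix on $H$, and $\sum_k\pi_k\delta_{\Sigma_k^H}$ |
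| $c$, $C$ | positive constants depending only on $K,\kappa,\omega$ and the law of $R$ |
| $\asymp$ | equality up to such constants |

## 3. The Fukunaga-Koontz transform with several classes

The leading FKT filter for an ordered pair of classes $(a,b)$ maximizes

$$J_{ab}(w)=\frac{w^\top\Sigma_aw}{w^\top(\Sigma_a+\Sigma_b)w}.$$

Unlabeled data do not name the classes, so an unsupervised method returns a list $\Lambda$ of at most $K^2$ unit vectors. We judge the list by its regret

$$\operatorname{Reg}(\Lambda,G)=\max_{a,b:\ \pi_a,\pi_b\ge\omega}\Big[\max_{w\ne0}J_{ab}(w)-\max_{w\in\Lambda}J_{ab}(w)\Big].$$

Given an estimate $\hat G$, let $\Lambda(\hat G)$ contain a leading filter for each ordered pair of its classes.

**Property 1.** $\operatorname{Reg}(\Lambda(\hat G),G)\le 2W(\hat G,G)/(\kappa\omega)$.

Indeed, a class with prior at least $\omega$ lies within $W(\hat G,G)/\omega$ of some class of $\hat G$. Replacing $\Sigma_a$ and $\Sigma_b$ by these neighbors changes $J_{ab}$ by at most $W(\hat G,G)/(\kappa\omega)$, uniformly in $w$.

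## 4. Main contribution: The cost of the missing labels

Define

$$\alpha_1=1,\qquad \alpha_m=\frac{m}{4(m-1)}\quad(m\ge2),$$

and note that $\alpha_m\ge1/(2m-1)$.

**Theorem 1.** *Under the hypotheses of Section 2, let $0<\omega\le(1-\kappa)/(4K)$ and $1\le m\le K$. For all $n\ge2$, $1\le p\le n$ and $0\le\varepsilon\le1/2$,*

$$\inf_{\hat G}\ \sup_{G\in\mathcal G_m(\omega),\,Q}\mathrm E\,W(\hat G,G)\ \asymp\ \rho_m:=\Big(\frac pn\Big)^{\alpha_m/2}+n^{-1/(4m-2)}+\varepsilon^{1/(2m-1)}. \tag{4}$$

*The estimator of Section 5 attains this rate without knowing $m$, $\omega$ or $\varepsilon$.*

The case $m=K$, $\varepsilon=0$ gives (1). The case $m=1$ gives $\sqrt{p/n}+\varepsilon$. The first term of (4) cannot be avoided by estimating the filters directly.

**Corollary 1.** *Under the hypotheses of Theorem 1, and for $p$ at least a constant $p_0$,*

$$c\,(p/n)^{\alpha_m/2}\le\inf_\Lambda\ \sup_{G\in\mathcal G_m(\omega),\,Q}\mathrm E\operatorname{Reg}(\Lambda,G)\le C\rho_m .$$

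*The lower bound holds already for equal priors and no outliers. For $m=1$ it holds even if the labels are revealed.*

For $\varepsilon=0$, the two sides match whenever $p\ge n^{1-1/((2m-1)\alpha_m)}$.

The upper bound rests on three deterministic results. The first concerns a clipped version of the criterion of [4],

$$D_G(w)=\mathrm E\min\{|w^\top X|,1\},\qquad X\sim P_G,\quad w\in\mathbb R^p. \tag{5}$$

The length of $w$ sets the clipping level.

**Lemma 1.** *In every dimension, for $G\in\mathcal G_m(\omega)$ and $G'\in\mathcal G$,*

$$\text{(a)}\quad \mu(G,G')\le C\|D_G-D_{G'}\|_\infty,\qquad\quad \text{(b)}\quad W(G,G')\le C\mu(G,G')^{1/(2m-1)}.$$

The function $D_G$ can be estimated uniformly with error $\sqrt{p/n}$. Lemma 1 alone therefore gives $(p/n)^{1/(4m-2)}$, whose exponent tends to zero as $m$ grows. The next theorem shows that this slow part of the error is confined to a bounded number of parameters, which can be identified from a preliminary fit.

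**Theorem 2.** *To every $G'\in\mathcal G$ one can associate a subspace $H\subset\mathbb R^p$ and a linear map $\mathcal L$, from symmetric matrices on $H$ to symmetric $p\times p$ matrices, with the following properties.*

1. *The dimension of $H$, and the norm of $\mathcal L$ with respect to spectral norms, are bounded in terms of $K$ only.*
2. *For all $m$, $\omega$ and $G\in\mathcal G_m(\omega)$,*
$$\sum_k\pi_k\,\|\Sigma_k-\mathcal L(\Sigma_k^H)\|\le C\mu(G,G')^{\alpha_m}. \tag{6}$$
3. *If moreover $\mu(G,G')\le\mu_0$, for a constant $\mu_0>0$, then $G^H$ belongs to the class $\mathcal G_m(\omega/2)$ on $H$.*

No rank condition is imposed on the matrices or their differences. The exponent $\alpha_m$ comes from the following fact about points that move along parabolas while their moments stay almost fixed.

**Lemma 2.** *Let $\pi$ be a probability vector and let $r_k(t)=a_k+b_kt+d_kt^2$, $1\le k\le K$, be real polynomials with $0\le a_k\le1$ and $|b_k|+|d_k|\le1$. Suppose that, for every $t\in[-1,1]$,*

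- *each closed interval of length $h>0$ contains $r_k(t)$ for at most $m$ indices $k$;*
- *$\big|\sum_k\pi_k(r_k(t)^j-a_k^j)\big|\le\eta$ for $1\le j\le K$.*

*Then $\sum_k\pi_k(|b_k|+|d_k|)\le C(K,h)\,\eta^{\alpha_m}$.*

Lemmas 1 and 2 are proved in Appendices A and B, Theorem 2 in Appendix C, and Theorem 1 and Corollary 1 in Appendix D.

## 5. Algorithm

### 5.1. Fitting the clipped L1-norm criterion

Given observations $x_1,\dots,x_N\in\mathbb R^d$, put

$$\hat D(w)=\frac1N\sum_{i=1}^N\min\{|w^\top x_i|,1\}.$$

The *L1 fit* is a mixture $G'$ that minimizes $\|\hat D-D_{G'}\|_\infty$ over a fixed finite $1/n$-net of the mixtures on $\mathbb R^d$. The net is taken for the distance $\|D_G-D_{G'}\|_\infty$, and its existence is checked in Appendix A. Ties, and all choices below, are resolved by fixed rules.

### 5.2. The two-stage estimator

1. Compute the L1 fit $G'$ from the first $\lfloor n/2\rfloor$ observations.
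2. Construct $H$ and $\mathcal L$ from $G'$, as in Appendix C.1.
3. Project the remaining observations onto $H$, and compute their L1 fit $\tilde G=\sum_k\tilde\pi_k\delta_{\tilde\Sigma_k}$.
4. Obtain $\hat\Sigma_k$ by clipping the eigenvalues of $\mathcal L(\tilde\Sigma_k)$ to $[\kappa,1]$. Return $\hat G=\sum_k\tilde\pi_k\delta_{\hat\Sigma_k}$ and the filters $\Lambda(\hat G)$.

#### 5.2.1. Interpretation of the method

The subspace $H$ contains a few probe directions. For the preliminary fit, the class variances along any direction $y\perp H$ are a bounded linear combination of the class variances along the probes. The map $\mathcal L$ applies the same combination to the variances re-estimated in step 3.

To justify this, we combine $y$ with the probes into a complex vector $\zeta$ such that all the forms $q'_l$ are constant on a line $x+t\zeta$. The moments of the true mixture are then almost constant on that line. There is enough freedom among the probes to keep the true values $q_k(x+t\zeta)$ real. These values are parabolas in $t$, and Lemma 2 forces them to be nearly constant on average over the classes.

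## 6. Assessment on a three-class example

The following example shows why the exponent depends on $K$. Let $e$ be a known unit vector and $y\perp e$ an unknown one. Up to a common factor, take three equiprobable classes with

$$\Sigma_\pm=I\pm\delta^{3/2}(ey^\top+ye^\top)+2\delta^2yy^\top,\qquad \Sigma_3=I+\delta\,ee^\top-4\delta^2yy^\top .$$

The first two classes differ by order $\beta=\delta^{3/2}$, and their FKT filters are close to $(e\pm y)/\sqrt2$.

The average covariance does not involve $y$. In the sum $\sum_kq_k(w)^2$, which determines the fourth moments, the first two classes contribute a term $8\delta^3(w^\top e)^2(w^\top y)^2$. The third class cancels it exactly. All remaining dependence on $y$ is of order $\delta^4$, so finding $y$ requires order $p\delta^{-8}=p\beta^{-16/3}$ observations. Without the third class, order $p\beta^{-4}$ would suffice for large $p$.

Appendix D extends this cancellation to any number of classes. Table 2 lists the resulting terms of (1).

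**Table 2.** Unlabeled sample size for accuracy $\beta$.

| $K$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Term proportional to $p$ | $p\beta^{-4}$ | $p\beta^{-16/3}$ | $p\beta^{-6}$ | $p\beta^{-7}$ |
| Term free of $p$ | $\beta^{-6}$ | $\beta^{-10}$ | $\beta^{-14}$ | $\beta^{-30}$ |

## 7. Conclusions

For a fixed number of well-conditioned, zero-mean compound-Gaussian classes with a known texture law, the covariances and the leading pairwise FKT filters can be learned to any fixed accuracy from a number of unlabeled observations linear in the dimension. We have found the exact order of the covariance error. The same order governs the regret of the filters when $p$ is large and the dimension term dominates. Additional classes can conceal the discriminant directions of a pair, but the exponent of $p/n$ always stays above $1/8$.

The dependence of the constants on $K$ and $\kappa$ has not been tracked. The rates for an unknown texture law, and those achievable in polynomial time, are not determined here.

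## Appendix A. Proof of Lemma 1

We use two elementary tools. The first follows the interpolation approach of [6]. The second is a matrix counterpart of the slicing argument of [7].

**Lemma A.1.** *Let $\sigma$ be a signed measure with at most $N$ atoms in a compact interval $\mathcal I\subset[-1,2]$. Suppose that each closed interval of length $h$ contains at most $r$ atoms, and that $|\int u^j\,d\sigma|\le\eta$ for $0\le j<N$. Then*

$$\Big|\int F\,d\sigma\Big|\le C(N,h)\,\eta\,\|F\|_{C^{r-1}(\mathcal I)} .$$

*Proof.* Order the atoms as $t_1<t_2<\cdots$. Newton's interpolation formula gives

$$\int F\,d\sigma=\sum_{j\ge0}F[t_1,\dots,t_{j+1}]\int\prod_{l\le j}(u-t_l)\,d\sigma(u).$$

Each integral on the right is at most $C\eta$ in modulus. A divided difference on at most $r$ consecutive nodes is bounded by $\|F\|_{C^{r-1}}$. More than $r$ consecutive nodes span a length greater than $h$, so the recursion for divided differences bounds all the others. ∎

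**Lemma A.2.** *For symmetric matrices $B_1,\dots,B_L$ on a nonzero Euclidean space, there is a unit vector $x$ with $|x^\top B_ix|\ge c_L\|B_i\|$ for all $i$. The constant $c_L\in(0,1]$ depends only on $L$.*

*Proof.* Discard zero matrices and normalize the others. Restrict to the span of one norm-attaining eigenvector of each. This preserves the norms and leaves at most $L$ dimensions. The quantity $\max_{\|x\|=1}\min_i|x^\top B_ix|$ is positive, since a product of nonzero polynomials is nonzero. It is continuous on the compact set of normalized tuples, and so it has a positive minimum. ∎

**Proof of (a).** Let $\Phi(s)=\mathrm E\min\{e^{s/2}R|Z_1|,1\}$. This is the distribution function of $2\log(U/(R|Z_1|))$, where $U$ is independent and uniform on $(0,1)$. Its density $f$ is the convolution of the Schwartz density of $-\log Z_1^2$ with a probability measure. Hence $f$ and all its derivatives are bounded and integrable. For $w\neq0$,

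$$D_G(w)=\sum_k\pi_k\Phi(\log q_k(w)).$$

Since $|\log q_k(w)-\log q_k'(w)|\le\|\Sigma_k-\Sigma_k'\|/\kappa$, the function $D_G$ depends continuously on the parameters in the uniform norm. The finite nets of Section 5.1 therefore exist.

It suffices to show that every signed measure $\sigma$ with at most $2K$ atoms in $[\kappa,1]$ satisfies

$$\max_{0\le j\le2K}\Big|\int u^j\,d\sigma\Big|\le C\sup_{s\in\mathbb R}\Big|\int\Phi(s+\log u)\,d\sigma(u)\Big|. \tag{A.1}$$

Indeed, for a unit vector $w$, take $\sigma=\sum_k\pi_k\delta_{q_k(w)}-\sum_l\pi_l'\delta_{q_l'(w)}$. The integral on the right is then $(D_G-D_{G'})(e^{s/2}w)$.

Suppose that (A.1) fails. Then there are measures $\sigma_i$ for which the left side equals 1 and the supremum on the right tends to 0. By Lemma A.1 with $r=N=2K$, they are bounded in the dual of $C^{2K-1}[\kappa,1]$. A subsequence converges weak-* to a functional $T$. This functional is nonzero on some power $u^j$, and $T[\Phi(s+\log u)]=0$ for all $s$.

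Differentiate in $s$, multiply by $e^{-\mathrm i\xi s}$, and integrate. The integral commutes with $T$ because all derivatives of $f$ are integrable. We obtain

$$\hat f(\xi)\,T[u^{\mathrm i\xi}]=0 .$$

As $\hat f(\xi)\neq0$ near $\xi=0$, the entire function $z\mapsto T[u^z]$ vanishes on a segment, and hence everywhere. This contradicts $T[u^j]\ne0$.

**Proof of (b).** Write $\mu=\mu(G,G')\le1$. Apply Lemma A.2 to all differences among the $2K$ matrices of $G$ and $G'$, obtaining a vector $x$ and a constant $c_*$. Let $\nu,\nu'$ be the images of $G,G'$ under $\Sigma\mapsto x^\top\Sigma x$. Comparing the costs of any coupling gives $W(G,G')\le W_1(\nu,\nu')/c_*$.

Suppose that each closed interval of a fixed length $h$ contains at most $r\ge2$ atoms of $\nu-\nu'$. Mollifying a 1-Lipschitz function $F$ with $F(0)=0$ at scale $\theta\le1$ changes it by at most $\theta$, and yields a $C^{r-1}[0,1]$ norm at most $C\theta^{2-r}$. Kantorovich duality and Lemma A.1 give

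$$W_1(\nu,\nu')\le\inf_{0<\theta\le1}\big(2\theta+C\mu\theta^{2-r}\big)\le C\mu^{1/(r-1)}. \tag{A.2}$$

This always applies with $r=2K$.

The reference atoms of $\nu$ have mass at least $\omega$ and are at least $c_*\omega$ apart. If $\mu$ is below a small constant, (A.2) forces $\nu'$ to have an atom within $c_*\omega/4$ of each of them. An interval of length $c_*\omega/4$ then contains at most $m$ atoms of each measure, and (A.2) applies with $r=2m$. For larger $\mu$, the claim follows from $W\le1$. ∎

## Appendix B. Proof of Lemma 2

We may assume $0<\eta\le1$. Constants here depend on $K$ and $h$. The polynomials $\sum_k\pi_k(r_k(t)^j-a_k^j)$ have degree at most $2K$. Their coefficients, and their derivatives on $[-1,1]$, are therefore bounded by $C\eta$. It follows that the signed measure

$$\sigma_t=\sum_k\pi_k\,r_k'(t)\,\delta_{r_k(t)}$$

has moments of orders $0,\dots,K-1$ bounded by $C\eta$.

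If $m=1$, the atoms are distinct, and Lemma A.1 with $r=1$ gives $\sum_k\pi_k|b_k+2d_kt|\le C\eta$. Taking $t=0$ and $t=1$ proves the claim.

Now let $m\ge2$. For smooth $F$, Lemma A.1 gives

$$\Big|\frac{d}{dt}\sum_k\pi_kF(r_k(t))\Big|=\Big|\int F'\,d\sigma_t\Big|\le C\eta\,\|F'\|_{C^{m-1}}. \tag{B.1}$$

The coefficient of $t^4$ for $j=2$ is $\sum_k\pi_kd_k^2$, so

$$\sum_k\pi_k|d_k|\le C\sqrt\eta. \tag{B.2}$$

Put $s_k=|b_k|+|d_k|$. We claim that, for $0<\theta\le1$,

$$\sum_{s_k\le\theta}\pi_kb_k^2\le C\Big(\theta\sqrt\eta+\eta\,\theta^{2-m}+\theta^2\sum_{s_k>\theta}\pi_k\Big). \tag{B.3}$$

Consider the connected components $\mathcal I$ of $\bigcup_k(a_k-2\theta,a_k+2\theta)$. Each has length at most $4K\theta$; let $u_{\mathcal I}$ be its midpoint. Choose a smooth cutoff $\chi_{\mathcal I}$ supported in $\mathcal I$, equal to 1 at distance at least $\theta$ from the complement of $\mathcal I$, and with $j$-th derivative $O(\theta^{-j})$. Define

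$$F(u)=\sum_{\mathcal I}(u-u_{\mathcal I})^2\chi_{\mathcal I}(u).$$

Then $|F|\le C\theta^2$ and $\|F'\|_{C^{m-1}}\le C\theta^{2-m}$.

Let $\Delta_k=F(r_k(1))+F(r_k(-1))-2F(a_k)$. If $s_k\le\theta$, the whole path $r_k$ stays in a region where one cutoff equals 1. Hence

$$\Delta_k=2b_k^2+2d_k^2+4(a_k-u_{\mathcal I})d_k\ge2b_k^2-C\theta|d_k|.$$

For the other indices, $\Delta_k\ge-C\theta^2$. On the other hand, (B.1) gives $\sum_k\pi_k\Delta_k\le C\eta\theta^{2-m}$. Together with (B.2), this proves (B.3).

Set $\theta_0=\eta^{1/(2m-2)}$, so that $\eta\theta^{2-m}\le\theta\sqrt\eta$ for $\theta\ge\theta_0$. If $s_k>\theta_0$, use (B.3) with $\theta=s_k$. Since $s_k^2\le2b_k^2+2s_k|d_k|$, we obtain from it and (B.2)

$$\pi_ks_k\le C\sqrt\eta+C\sum_{s_l>s_k}\pi_ls_l .$$

Induction in decreasing order of $s_k$ gives $\sum_{s_k>\theta_0}\pi_ks_k\le C\sqrt\eta$.

Now (B.3) with $\theta=\theta_0$ yields

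$$\sum_{s_k\le\theta_0}\pi_kb_k^2\le C\theta_0\sqrt\eta=C\eta^{2\alpha_m}.$$

The Cauchy-Schwarz inequality, (B.2) and $\alpha_m\le1/2$ finish the proof. ∎

## Appendix C. Proof of Theorem 2

### C.1. Construction of $H$ and $\mathcal L$

We use Tverberg's theorem [18]: any $(K+1)(N-1)+1$ or more points of $\mathbb R^K$ can be partitioned into $N$ groups whose convex hulls have a common point. Its use to find subspaces on which several quadratic forms are scalar goes back to Knill, Laflamme and Viola [19].

Write $q'(w)=(q'_1(w),\dots,q'_K(w))$. For a subspace $S$, let $S^+=S+\sum_l\Sigma_l'S$. Let $V_0$ be spanned by one norm-attaining unit eigenvector of each difference $\Sigma'_l-\Sigma'_{l'}$, $l<l'$. Put $N=(K+2)^2$.

Start with $S=V_0$ and carry out the following rounds $i=1,2,\dots$. Each completed round produces a vector $g_i\in\mathbb R^K$ and a subspace $A_i\subset\mathbb R^p$. Let $\Pi_i$ project $\mathbb R^K$ onto the orthogonal complement of $g_1,\dots,g_{i-1}$.

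*Selection.* Repeat $2K(K+1)N$ times: choose a unit vector $u\perp S^+$ that maximizes $\|\Pi_iq'(u)\|$, and add it to $S$. Stop the entire construction as soon as no vector $u\perp S^+$ has $\Pi_iq'(u)\ne0$.

*Extraction.* Each of the selected vectors $\Pi_iq'(u)$ has a coordinate of modulus at least $K^{-1/2}$ times its norm. For at least $(K+1)N$ of them, this coordinate and its sign are the same. Apply Tverberg's theorem to the corresponding points $q'(u)$, and call the common point $g_i$. Each of the $N$ groups expresses it as a convex combination $g_i=\sum\tau_uq'(u)$. Let $A_i$ be the span of the $N$ resulting vectors $\sum\sqrt{\tau_u}\,u$.

The selected vectors are mutually orthogonal for the identity and for every $\Sigma_l'$. Hence $\dim A_i=N$ and

$$q'(z)=\|z\|^2g_i\qquad(z\in A_i). \tag{C.1}$$

The spaces $V_0,A_1,A_2,\dots$ are mutually orthogonal for the same forms. Because of the common coordinate and sign, $\|\Pi_ig_i\|$ is at least $K^{-1/2}$ times the smallest maximum found in round $i$. In particular it is positive. So the $g_i$ are linearly independent, and the number $\ell$ of completed rounds is at most $K$.

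When the construction stops, put

$$V=S^+,\qquad H=V^+ .$$

Their dimensions are bounded in terms of $K$. By the stopping rule, every $y\perp V$ has a unique expansion

$$q'(y)=\sum_{i\le\ell}\lambda_i(y)\,g_i. \tag{C.2}$$

Each $\lambda_i$ is a quadratic form on $V^\perp$. Write it as $y^\top T_iy$, with $T_i$ symmetric and zero on $V$.

We check that $\|T_i\|\le C(K)$. A unit vector $y\perp V$ was admissible throughout round $i$, and so was every unit vector of $A_j$ with $j>i$. Therefore

$$\|\Pi_iq'(y)\|\le\sqrt K\,\|\Pi_ig_i\|,\qquad \|\Pi_ig_j\|\le\sqrt K\,\|\Pi_ig_i\|\quad(j>i).$$

Applying $\Pi_i$ to (C.2) gives $|\lambda_i(y)|\le\sqrt K\big(1+\sum_{j>i}|\lambda_j(y)|\big)$. Backward induction proves the bound.

Finally, fix a unit vector $z_i\in A_i$ for each $i$. For a symmetric matrix $B$ on $H$, extended by zero on $H^\perp$, define

$$\mathcal L(B)=B+\sum_{i\le\ell}(z_i^\top Bz_i)\,(T_i-P_HT_iP_H). \tag{C.3}$$

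This proves part 1.

### C.2. Separating vectors

Let $G\in\mathcal G_m(\omega)$ and $\mu=\mu(G,G')$. By Lemma 1(b), choose $\mu_0$ so that $\mu\le\mu_0$ implies $W(G,G')\le\omega^2/8$. If $\mu>\mu_0$, inequality (6) follows from part 1. Assume from now on that $\mu\le\mu_0$.

Each reference covariance lies within $\omega/8$ of a matrix of $G'$. For two reference classes $a\ne b$, these neighbors are at least $3\omega/4$ apart, and $V_0$ contains a vector attaining their distance. Thus

$$\|(\Sigma_a-\Sigma_b)^{V_0}\|\ge\omega/2. \tag{C.4}$$

Since $V_0\subset H$, part 3 follows.

Put $c_0=c_{K^2}/2$, with $c_{K^2}$ from Lemma A.2. Call a unit vector $x$ *separating* if $|q_a(x)-q_b(x)|\ge c_0\omega$ for all reference classes $a\ne b$. By Lemma A.2 and (C.4), there is a separating vector $x_0\in V_0$.

**Lemma C.1.** *Let $x$ be separating, and let $u,v$ be real vectors with norms bounded in terms of $K$. Suppose that*

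- *$q'(u)=q'(v)$, and $x,u,v$ are pairwise orthogonal for every $\Sigma_l'$;*
- *$x^\top\Sigma_kv=u^\top\Sigma_kv=0$ for every $k$.*

*Then*

$$\sum_k\pi_k\big(|x^\top\Sigma_ku|+|q_k(u)-q_k(v)|\big)\le C\mu^{\alpha_m}.$$

*Proof.* After multiplying $u$ and $v$ by a common constant, we may assume that their norms are at most $c_0\omega/16$. Put $w(t)=x+t(u+\mathrm iv)$ for $t\in[-1,1]$. The first hypothesis gives $q'_l(w(t))=q'_l(x)$. The second shows that

$$r_k(t):=q_k(w(t))=q_k(x)+2t\,x^\top\Sigma_ku+t^2\big(q_k(u)-q_k(v)\big)$$

is real.

For $j\le K$, the polynomial $(M_j^G-M_j^{G'})(s_1x+s_2u+s_3v)$ is bounded by $C\mu$ on $[-1,1]^3$. Its coefficients, and hence its value at $(1,t,\mathrm it)$, are also bounded by $C\mu$. Since $M_j^{G'}(w(t))$ is constant,

$$\Big|\sum_k\pi_k\big(r_k(t)^j-r_k(0)^j\big)\Big|\le C\mu .$$

Each $r_k$ moves by at most $c_0\omega/4$, so the reference values remain at least $c_0\omega/2$ apart. Lemma 2 applies with $h=c_0\omega/4$. ∎

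### C.3. Proof of (6)

Put $E_k=\Sigma_k-\sum_iq_k(z_i)T_i$. By (C.3),

$$\Sigma_k-\mathcal L(\Sigma_k^H)=E_k-P_HE_kP_H=E_kP_H^\perp+P_H^\perp E_kP_H .$$

Since $V\subset H$ and $P_VT_i=0$, it follows that

$$\|\Sigma_k-\mathcal L(\Sigma_k^H)\|\le2\|P_V^\perp E_kP_V^\perp\|+2\|P_V\Sigma_kP_H^\perp\|. \tag{C.5}$$

*Step 1: the choice of $z_i$ hardly matters.* Let $z\in A_i$ be a unit vector. As $N>3K+2$, there is a unit vector $v\in A_i$ orthogonal to $z$, $z_i$ and all the vectors $\Sigma_kx_0$, $\Sigma_kz$, $\Sigma_kz_i$. By (C.1), $v$ is orthogonal to $z$ and $z_i$ for every $\Sigma'_l$ as well. Lemma C.1 applies to both $(x_0,z,v)$ and $(x_0,z_i,v)$. Hence

$$\sum_k\pi_k|q_k(z)-q_k(z_i)|\le C\mu^{\alpha_m}. \tag{C.6}$$

*Step 2: cancelling the preliminary variances along $y$.* Let $y\perp V$ be a unit vector, and let $x$ be separating with $x^\top\Sigma'_ly=0$ for all $l$. Choose unit vectors $\tilde z_i\in A_i$ successively, each orthogonal to all the vectors

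$$\Sigma_kx,\qquad\Sigma'_lx,\qquad\Sigma_ky,\qquad\Sigma_k\tilde z_j\quad(j<i).$$

There are at most $K^2+2K<N$ constraints. With $\lambda_i=\lambda_i(y)$, set

$$u=y+\sum_{\lambda_i<0}|\lambda_i|^{1/2}\tilde z_i,\qquad v=\sum_{\lambda_i>0}\lambda_i^{1/2}\tilde z_i .$$

The vectors $y,\tilde z_1,\dots,\tilde z_\ell$ are mutually orthogonal for every $\Sigma_k$ and every $\Sigma_l'$. Equations (C.1) and (C.2) give $q'(u)=q'(v)$, and the other hypotheses of Lemma C.1 hold by construction. Moreover,

$$x^\top\Sigma_ku=x^\top\Sigma_ky,\qquad q_k(u)-q_k(v)=q_k(y)-\sum_i\lambda_iq_k(\tilde z_i).$$

Lemma C.1 and (C.6) therefore yield

$$\sum_k\pi_k\big(|x^\top\Sigma_ky|+|y^\top E_ky|\big)\le C\mu^{\alpha_m}. \tag{C.7}$$

*Step 3: passing to spectral norms.* Fix $k$; a term of (C.5) that vanishes needs no argument. For the first term, take $x=x_0$ and let $y\perp V$ be a norm-attaining unit eigenvector of $P_V^\perp E_kP_V^\perp$. This pair is admissible in Step 2 because $\Sigma_l'x_0\in V$. Thus $\pi_k\|P_V^\perp E_kP_V^\perp\|\le C\mu^{\alpha_m}$.

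For the second term, choose a unit vector $y\perp H$ such that $g=P_V\Sigma_ky$ has norm $\|P_V\Sigma_kP_H^\perp\|$. Apply Lemma A.2 on $V$ to $gg^\top$ and to the compressed differences of the reference covariances. By (C.4), this gives a separating vector $x\in V$ with $|x^\top\Sigma_ky|=|x^\top g|\ge c\|g\|$. The pair is admissible because $\Sigma'_lx\in H$. Hence $\pi_k\|P_V\Sigma_kP_H^\perp\|\le C\mu^{\alpha_m}$.

Substituting in (C.5) and summing over $k$ proves (6). ∎

## Appendix D. Proof of Theorem 1 and Corollary 1

### D.1. Upper bound

For $N$ independent observations from any law on $\mathbb R^d$, the expected uniform deviation of the empirical measure over half-spaces is at most $C\sqrt{d/N}$ [20, Section 8.3]. Since $\min\{|y|,1\}=\int_0^1\mathbf 1\{|y|>s\}\,ds$, the same bound holds for $\hat D$ around its mean. Contamination shifts that mean by at most $\varepsilon$.

By its definition, the L1 fit satisfies $\|D_{G'}-D_G\|_\infty\le2\|\hat D-D_G\|_\infty+1/n$. Conditionally on the first half of the sample, the projected second half follows our model with mixing measure $G^H$, in bounded dimension. Lemma 1(a) thus gives

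$$\mathrm E\,\mu(G,G')\le C\big(\sqrt{p/n}+\varepsilon\big),\qquad \mathrm E\,\mu(G^H,\tilde G)\le C\big(n^{-1/2}+\varepsilon\big). \tag{D.1}$$

Clipping the eigenvalues of a symmetric matrix yields a nearest point of $\mathcal S_p$ in spectral norm. It therefore at most doubles the distance to any $\Sigma_k$, and

$$W(\hat G,G)\le2\|\mathcal L\|\,W(\tilde G,G^H)+2\sum_k\pi_k\|\Sigma_k-\mathcal L(\Sigma_k^H)\| .$$

If $\mu(G,G')\le\mu_0$, Theorem 2 and Lemma 1(b) on $H$ give

$$W(\hat G,G)\le C\mu(G^H,\tilde G)^{1/(2m-1)}+C\mu(G,G')^{\alpha_m}.$$

If $\mu(G,G')>\mu_0$, the same inequality holds because $W\le1$. Now (D.1), Jensen's inequality and $\alpha_m\ge1/(2m-1)$ show that $\mathrm E\,W(\hat G,G)\le C\rho_m$. Property 1 gives the upper bound of Corollary 1.

### D.2. A bound on the divergence

Put $\bar\kappa=(1+\kappa)/2$. Every mixture below has $K-m$ fixed classes $(\kappa+l\omega)I$, $0\le l<K-m$, each with prior $1/K$. The other $m$ classes form a *cluster* of total prior $m/K$, within distance $(1-\kappa)/4$ of $\bar\kappa I$. The fixed classes and the heaviest class of the cluster serve as reference classes, so the mixture belongs to $\mathcal G_m(\omega)$.

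Adding common classes and multiplying by $R$ cannot increase the Kullback-Leibler (KL) divergence. It suffices to bound the divergence between the normalized Gaussian clusters.

Let $\varphi$ be the standard normal density in dimension $d\le2$, and $f_A$ the density of $N(0,I+A)$. Consider

$$f=\sum_k\pi_kf_{\delta B_k},\qquad f^0=\sum_k\pi^0_kf_{\delta B^0_k},$$

where the symmetric matrices are bounded in terms of $K$ and $B^0_k\succeq0$. Define the polynomials

$$\Psi_j(\xi)=\sum_k\pi_k(\xi^\top B_k\xi)^j-\sum_k\pi^0_k(\xi^\top B^0_k\xi)^j,$$

and let $|\Psi_j|$ be the largest modulus of a coefficient. For $\delta$ below a small constant,

$$\mathrm{KL}(f\,\|\,f^0)\le C\Big(\sum_{j=1}^{2m-2}\delta^j|\Psi_j|+\delta^{2m-1}\Big)^2. \tag{D.2}$$

To see this, use $\partial_\delta f_{\delta B}=\frac12(\nabla^\top B\nabla)f_{\delta B}$ and Taylor's formula:

$$f-f^0=\sum_{j=1}^{2m-2}\frac{\delta^j}{2^jj!}\Psi_j(\nabla)\varphi+O\Big(\delta^{2m-1}(1+\|x\|)^{4m-2}e^{-\|x\|^2/3}\Big).$$

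As $B_k^0\succeq0$, we have $f^0\ge c\varphi$. Then (D.2) follows from $\mathrm{KL}(f\|f^0)\le\int(f-f^0)^2/f^0$.

### D.3. The terms free of $p$

This part follows the moment-matching argument of [5,6]. Give the integer $l\in\{0,\dots,2m-1\}$ the weight $2^{2-2m}\binom{2m-1}{l}$. The even and the odd integers carry two probability measures, each with $m$ atoms, whose moments agree up to order $2m-2$.

Fix a unit vector $e$, and map $l$ to $\bar\kappa(I+\delta l\,ee^\top)$. The two resulting mixtures are at distance at least $c\delta$. By (D.2), their KL divergence is at most $C\delta^{4m-2}$. Le Cam's two-point method [21], with $\delta=cn^{-1/(4m-2)}$ and $Q=P_G$, gives the second term of (4).

With $\delta=c\varepsilon^{1/(2m-1)}$, Pinsker's inequality shows that the two laws $P,P'$ are within $\varepsilon$ in total variation. Then $(1-\varepsilon)\max(P,P')$ has mass at most one. Any probability measure above it is an $\varepsilon$-contamination of both laws, as in [22]. This gives the third term.

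### D.4. The term that depends on $p$

Suppose first that $m\ge2$. By Lagrange interpolation, there are numbers $h_0,\dots,h_{m-2}$ such that

$$4F'(0)+\sum_{l=0}^{m-2}h_lF(l)=0 \tag{D.3}$$

for every polynomial $F$ of degree at most $m-2$. For $0\le\tau\le1$, define $m$ equally weighted $2\times2$ matrices by

$$\xi^\top B_\pm\xi=\pm2\tau\xi_1\xi_2+\tfrac12h_0\tau^2\xi_2^2,\qquad \xi^\top B_l\xi=l\xi_1^2+h_l\tau^2\xi_2^2\quad(1\le l\le m-2).$$

Let $B^0_k$ be their values at $\tau=0$, with the same weights.

The polynomial $\Psi_j$ is even in $\tau$ and vanishes at $\tau=0$. With $F(u)=ju^{j-1}$, its coefficient of $\tau^2$ is

$$\frac1m\,\xi_1^{2j-2}\xi_2^2\Big(4F'(0)+\sum_lh_lF(l)\Big).$$

By (D.3), this vanishes for $j\le m-1$. Hence $\Psi_1=0$, $|\Psi_j|\le C\tau^4$ for $2\le j<m$, and $|\Psi_j|\le C\tau^2$ for $m\le j\le2m-2$.

Choose $\tau^2=\delta^{m-2}$, and put $\beta=\delta\tau=\delta^{m/2}$. Then (D.2) gives

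$$\mathrm{KL}\le C\big(\delta^2\tau^4+\delta^m\tau^2+\delta^{2m-1}\big)^2\le C\delta^{4m-4}=C\beta^{2/\alpha_m}. \tag{D.4}$$

For $m=1$, take the single form $\xi^\top B_+\xi=2\xi_1\xi_2$, with $B^0_+=0$ and $\beta=\delta$. Again $\mathrm{KL}\le C\beta^{2/\alpha_m}$. In this case the bound also holds for labeled observations, since the cluster has one class.

Let $y$ be uniform on the unit sphere of $e^\perp$. Let $G_y$ have the cluster covariances

$$\Sigma_k=\bar\kappa\big(I+\delta\,[e\ \ y]\,B_k\,[e\ \ y]^\top\big).$$

All its priors equal $1/K$. Replacing $B_k$ by $B_k^0$ gives a mixture $G_0$ that does not depend on $y$. In both Gaussian clusters, the coordinates orthogonal to $e$ and $y$ are independent of the other two and have the same law. So (D.4) bounds $\mathrm{KL}(P_{G_y}\|P_{G_0})$.

Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $y$ and an uncontaminated sample drawn from $P_{G_y}$ and $P_{G_0}$, respectively. Take

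$$\beta=c\,(p/n)^{\alpha_m/2},$$

with $c$ so small that the smallness conditions on $\delta$ hold and $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\kappa^2p/100$.

Consider any list of at most $K^2$ unit vectors computed from the sample. Let $\mathcal E$ be the event that it contains a vector $w$ with $|w^\top y|\ge\kappa/4$. Under $\mathbb P_0$ the list is independent of $y$, so the spherical cap bound [23, Lemma 2.2] gives

$$\mathbb P_0(\mathcal E)\le2K^2e^{-(p-1)\kappa^2/32}.$$

By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))-\log2$. Consequently, for $p\ge p_0$,

$$\mathbb P(\mathcal E)\le1/2. \tag{D.5}$$

*Lower bound of Theorem 1.* From an estimator $\hat G$, form the list of the nonzero vectors $(I-ee^\top)\hat\Sigma_ke$, normalized. The true class $+$ satisfies $(I-ee^\top)\Sigma_+e=\bar\kappa\beta y$. Outside $\mathcal E$, every $\hat\Sigma_k$ is therefore at distance at least $\bar\kappa\beta/2$ from $\Sigma_+$, and $W(\hat G,G_y)\ge\bar\kappa\beta/(2K)$. By (D.5), this gives the first term of (4) for $p\ge p_0$. For $p<p_0$, that term is at most a constant times the second.

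*Lower bound of Corollary 1.* For $m\ge2$ and a unit vector $w$,

$$J_{+-}(w)-\frac12=\frac{2\bar\kappa\beta\,(w^\top e)(w^\top y)}{w^\top(\Sigma_++\Sigma_-)w}.$$

The denominator lies in $[2\kappa,2]$. The expression is thus at least $\bar\kappa\beta/2$ at $w=(e+y)/\sqrt2$, and at most $\bar\kappa\beta/4$ when $|w^\top y|<\kappa/4$.

For $m=1$, pair the class $+$ with the fixed class $\kappa I$. Their criterion is an increasing function of $s=2\beta(w^\top e)(w^\top y)$, with derivative at least $c$. The maximum of $s$ is $\beta$, while $s\le\beta/2$ when $|w^\top y|<\kappa/4$.

In both cases the regret is at least $c\beta$ outside $\mathcal E$, and (D.5) completes the proof. ∎
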